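# The Memory Cost of Efficient Stochastic Approximation for Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic approximation is used on data streams because it needs little memory, and averaging makes it statistically efficient. We determine how much memory efficiency requires. An algorithm receives $N$ observations in $T$ streaming-batches, evaluates each batch gradient at one point, and keeps one of $S$ states between batches. For strongly convex objectives with Lipschitz Hessian, in dimension $d\ge2$ and with $T=N$, attaining the Cramér-Rao bound takes $\frac34d\log_2N+O(1)$ bits. Attaining it throughout the stream takes $d\log_2N+O(1)$ bits. More generally, for gradients of smoothness $s>1$ and $S\gg N^{d/2}T^{1/2}$, the minimax risk is a staircase: it drops to $d/k$ times its unconstrained value when $S$ crosses $N^{d/(2s)}T^{k/2}$. In high dimension, we obtain the exact limiting trade-off between risk and bits per parameter. The lower bounds hold for all randomized algorithms, and the matching algorithm needs neither the Hessian nor the noise covariance.

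*Keywords:* stochastic approximation, streaming data, memory complexity, Cramér-Rao bound, mini-batches

## 1. Introduction

A learner that processes a data stream cannot return to past observations, so everything it knows must fit in its memory. Stochastic approximation (Robbins and Monro, 1951) suits this situation, and iterate averaging makes it efficient (Ruppert, 1988; Polyak and Juditsky, 1992; Bach and Moulines, 2011). Godichon-Baggioni et al. (2023) extend this theory to time-varying streaming-batches. Their averaged stochastic streaming gradient (ASSG) keeps two vectors, and its quadratic error has the Cramér-Rao term $\Lambda/N$ as leading term. Those vectors have infinite precision, which leaves open how much an efficient algorithm has to remember.

We answer this question. With one observation per batch, a Lipschitz Hessian and $d\ge2$, the following numbers of bits are necessary and sufficient, up to terms independent of $N$.

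| Task | Bits |
|---|---|
| Write down an estimate with error $O(N^{-1/2})$ | $\frac12d\log_2N$ |
| Attain the Cramér-Rao bound at the end of the stream | $\frac34d\log_2N$ |
| Attain it throughout the stream | $d\log_2N$ |

Two costs multiply. For gradients of smoothness $s$, a query is useful only within distance about $N^{-1/(2s)}$ of the optimum, and holding such a point takes $N^{d/(2s)}$ states. Each direction in which noise is being averaged takes a further factor $\sqrt T$. In fixed dimension, a fraction of this exponent is of no use, which produces a staircase.

Estimation with finite memory goes back to Hellman and Cover (1970) and Leighton and Rivest (1986); see Berg et al. (2024) for a survey. The closest lower bounds concern passively observed data. Braverman et al. (2020, 2024) prove that the majority of $n$ coins requires $\Omega(\log n)$ bits, with direct-sum versions, and Braverman et al. (2021) find the bias at which polynomially many states become necessary. Wu et al. (2026) determine the order of the risk in high-dimensional streaming mean estimation, where working memory can exceed the size of the answer by a logarithmic factor. In our problem the state must also steer the queries, and we obtain the leading constants of both memory and risk.

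In optimization, Marsden et al. (2022) prove memory-query trade-offs for non-smooth objectives. Mayekar and Tyagi (2020) and Kim (2026) constrain the bits in each gradient rather than in the state. Wang and Mahoney (2026) analyze stochastic gradient descent with stochastic rounding.

Section 2 gives the lower bounds, Section 3 the algorithm, and Section 4 the resulting trade-offs. Proofs are in Section 6 and Appendix A.

### 1.1. Strongly Convex Objectives

We minimize $L:\mathbb R^d\to\mathbb R$, with minimizer $\theta^*$, under the conditions
$$\mu I\preceq\nabla^2L(\theta)\preceq C_\nabla I\quad\text{for all }\theta,\qquad\|\theta^*\|\le R.\tag{1}$$
Norms are Euclidean or operator norms, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Fix $s>1$, put $\bar s=\lceil s\rceil-1$, and assume
$$\|\nabla^{\bar s+1}L(\theta)-\nabla^{\bar s+1}L(\theta')\|\le C_\delta\|\theta-\theta'\|^{s-\bar s}.\tag{2}$$
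The case $s=2$ is the usual Lipschitz Hessian. For $s>2$ we also require the Hessian to be $C_\delta$-Lipschitz. With $H=\nabla^2L(\theta^*)$, it follows that
$$\|\nabla L(\theta)-H(\theta-\theta^*)\|\le C_\delta\|\theta-\theta^*\|^{\min(s,2)}.\tag{3}$$

### 1.2. Problem Formulation

At each time $t=1,\dots,T$, a batch of $n_t\ge1$ random functions $l_{t,1},\dots,l_{t,n_t}$ arrives. Write $\nabla l_t=n_t^{-1}\sum_i\nabla l_{t,i}$, $N_t=\sum_{i\le t}n_i$ and $N=N_T$. All streams in this paper are *balanced*:
$$\bar n:=\max_{t\le T}n_t\le C_nN/T.$$
This covers constant batches of any size and the streams $n_t=\lceil C_\rho t^\rho\rceil$ of Godichon-Baggioni et al. (2023).

An *algorithm with $S$ states* starts from a fixed $M_0$ and computes
$$M_t=\Psi_t\big(M_{t-1},\nabla l_t(\theta_{t-1})\big)\in\{1,\dots,S\}.$$
The query $\theta_t$ and the estimate $\hat\theta_t$ are functions of $(t,M_t)$. All these maps are arbitrary measurable maps. They may depend on the batch sizes, the model constants, and a random seed independent of the data. Thus only the $\log_2S$ bits carried between batches are charged. The clock, the seed and all computation within a batch are free.

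## 2. Lower Bounds

We make the following assumptions on the losses.

**Assumption A1.** The $l_{t,i}$ are i.i.d. copies of a differentiable random function $l$ with $\mathbb E\nabla l(\theta)=\nabla L(\theta)$.

**Assumption A2.** For all $\theta$, $\|\nabla l(\theta)-\nabla l(\theta^*)\|_{L^4}\le C_l\|\theta-\theta^*\|$.

**Assumption A3.** We have $\|\nabla l(\theta^*)\|_{L^2}\le\sigma$ and $\|\nabla l(\theta^*)\|_{L^4}\le\tau$.

Let $\mathcal P$ be the class of problems satisfying (1), (2) and A1–A3. The *model constants* $s,\mu,C_\nabla,C_\delta,C_l,\sigma,\tau,R,C_n$ are positive and fixed, with $\mu<C_\nabla\le C_l$ and $\tau^4\ge3\sigma^4$. The last condition admits Gaussian noise.

Let $\Sigma$ be the covariance of $\nabla l(\theta^*)$, and let $v_1,\dots,v_d$ be the eigenvalues of $H^{-1}\Sigma H^{-1}$. Put
$$\Lambda=\sum_iv_i,\qquad\Lambda_x=\inf\Big\{\sum_i\frac{v_i}{p_i}:\ 0<p_i\le1,\ \sum_ip_i\le x\Big\}.$$
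Then $\Lambda/N$ is the Cramér-Rao term, and $\Lambda_x/N$ is its analogue when each observation is used in only $x$ directions. If $\Sigma\succ0$ and $x<d$, then $\Lambda_x>\Lambda$.

An algorithm is *$\epsilon$-real-time* if $N_t\mathbb E\|\hat\theta_t-\theta^*\|^2\le1/\epsilon$ on $\mathcal P$ whenever $N_t\ge\epsilon N$. In the next two theorems, one may take
$$W=S/N^{d/(2s)}\ \text{ for any algorithm},\qquad W=S/N^{d/2}\ \text{ for an $\epsilon$-real-time algorithm}.$$

**Theorem 1.** *Let $\mu I\prec H\prec C_\nabla I$, $\Sigma\succ0$, $\operatorname{Tr}\Sigma\le\sigma^2$ and $\epsilon\in(0,1)$. There is $c>0$, independent of the stream and the algorithm, such that the following holds for $T\ge1/c$. If $W\le cT^{(k+1)/2}$ for an integer $0\le k<d$, then some problem in $\mathcal P$ with these $H$ and $\Sigma$ satisfies*
$$N\,\mathbb E\|\hat\theta_T-\theta^*\|^2\ge\frac{\Lambda_{k+25d\sqrt\epsilon}}{1+\epsilon}.$$
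*Without any condition on $W$, the bound holds with $\Lambda$ in the numerator.*

The constant in Theorem 1 depends on the dimension. The next bound is uniform in it.

**Theorem 2.** *Let $\epsilon\in(0,1)$. There is $c>0$, depending only on $\epsilon$ and the model constants, such that the following holds for all $d$ and all $T\ge1/c$. If $W\le c^dT^{k/2-1}$ for a real $k\in[0,d]$, then*
$$\sup_{\mathcal P}N\,\mathbb E\|\hat\theta_T-\theta^*\|^2\ge\frac{1-2\epsilon}{k/d+25\sqrt\epsilon}\,\frac{\sigma^2}{\mu^2}.$$

The answer must also fit in memory. Given the seed, the $S$ balls of radius $R(2S)^{-1/d}$ around the possible outputs cover at most half of the ball of radius $R$. A uniform prior on $\theta^*$ therefore gives
$$\sup_{\mathcal P}\mathbb E\|\hat\theta_T-\theta^*\|^2\ge\tfrac12R^2(2S)^{-2/d}.\tag{4}$$

Both theorems rest on a bound for the Fisher information that can be collected from a small set of states. Let $Z_1,\dots,Z_T$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $M_t=\Phi_t(M_{t-1},Z_t)$ be a finite-state chain with $M_0$ fixed. Call a pair $(t,m)$ a *node*, and let $\mathcal V$ be a set of nodes with $t<T$. Let $D_t$ be a matrix determined by $M_{t-1}$ with $\|D_t\|\le1$, and put
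$$\chi_t=\mathbb 1_{\{(t-1,M_{t-1})\in\mathcal V\}},\qquad\mathcal S_{\mathcal V}=\sum_{t=1}^T\chi_t\sqrt{n_t}D_tZ_t,\qquad\mathcal I=\mathbb E\big\|\mathbb E[\mathcal S_{\mathcal V}\mid M_T]\big\|^2.$$

**Lemma 1.** *(a) For an integer $0\le k<d$ and $\delta>0$, there is $c_0=c_0(d,\delta,C_n)>0$ such that $|\mathcal V|\le c_0T^{1+(k+1)/2}$ implies $\mathcal I\le(\sqrt k+3\delta)^2N$.*

*(b) If $M_T$ takes at most $Q-|\mathcal V|$ values, then for all $\epsilon>0$,*
$$\mathcal I\le\frac{2(1+\epsilon)N\log Q}{\log(1+\epsilon T/C_n)}.$$

The number of intermediate states outside $\mathcal V$ is unrestricted. This is why the costs of locating the query and of averaging multiply.

Part (a) uses a martingale form of the parabolic maximum principle of Krylov (1976); see also Tso (1985), and Kuo and Trudinger (1998) for discrete versions. Part (b) follows the idea of Braverman et al. (2020) of summing information over all lags. We add a random time change and keep the sharp constant.

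## 3. Modular Stochastic Streaming Gradient

The *modular stochastic streaming gradient* (MSSG) spends almost all observations at a coarsely located point and stores only the low-order digits of their mean gradient. It then locates $\theta^*$ more precisely, transports the stored gradient there, and takes one Newton step.

The ingredients have precedents: shrinking quantization ranges (Tsitsiklis and Luo, 1987), storage modulo a lattice (Zamir et al., 2002), gradient transport by extrapolation (Arnold et al., 2019), and Le Cam's one-step estimator.

Fix integers $1\le b\le B\le d$, and split the coordinates into $B$ groups of size at most $j=\lceil d/B\rceil$. At most $b$ groups will be held at high precision at once. For a small $\eta>0$ and a large $K$, put
$$a=\frac1{K\sqrt N},\quad r=\frac K{\sqrt N},\quad A=K^2,\quad q=1-\frac\mu{2C_\nabla},\quad r_i=rq^{-i},\quad w=\lceil\sqrt T\rceil.$$
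Let $G(x)=(x/\sqrt d)\mathbb Z^d$. Rounding to this grid moves a vector by at most $x$.

**Registers.** A register of range $\ell$ stores a vector modulo $(\ell/\sqrt d)\Gamma$. Here $\ell$ is first rounded up to a multiple of $a$, and $\Gamma\subset\mathbb Z^d$ is the lattice of Proposition A.2. Registers start at zero. *Reading* returns the unique representative of norm at most $\ell$, or zero if there is none. Hence a final sum of norm at most $\ell$ is recovered exactly, however large the partial sums were.

**Measurements.** A measurement at $y$ with weight $\lambda$, width $b'\le B$ and length $m$ queries $y$ during $B$ consecutive blocks. Each block is the shortest run of batches containing at least $m$ observations. In block $i$, the groups $i,\dots,i+b'-1$ (modulo $B$) are *open*.

For each batch and each open coordinate, take that coordinate of $\lambda n_t\nabla l_t(y)$ and divide it by the total number of observations for which it is open in this measurement. Round the result to $G(a/w)$ by unbiased randomized rounding, and add it to the register. After each block, round the register down to $G(a)$. This commutes with reduction modulo the lattice. Altogether, the measurement adds $\lambda\bar g+e$, where $\bar g$ is a coordinatewise mean of gradients at $y$ and $e$ is the rounding error.

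**Descents.** A descent with tilt $v$ and radius $\varrho$ starts at a point $y_I$, where $I$ is the least index with $r_I\ge\varrho$. Stage $i=I,\dots,1$ makes a measurement at $y_i$ with weight $1$, width $1$ and length $\eta^2N/i^2$, in a fresh register of range $2C_\nabla r_i$. It adds $v$ and reads a vector $g_i$. The next iterate $y_{i-1}$ is a nearest point of $G(\mu r_i/(4C_\nabla))$ to $y_i-g_i/C_\nabla$.

The *pilot* is the descent from $0$ with tilt $0$ and radius $R$. We call its result $\tilde\theta$.

Given a vector $\hat g$, the *Newton step* runs a descent from $\tilde\theta$ with tilt $(A-1)\hat g$ and radius $A(C_\nabla+1)r/\mu$. If this descent ends at $z$, the step returns
$$\hat\theta=\tilde\theta+(z-\tilde\theta)/A.$$

**Terminal MSSG.** Let $i_0$ be the largest index with $(Ar_{i_0})^s\le a$. Let $\lambda_0,\dots,\lambda_{\bar s}$ be the Lagrange weights for which $P(1)=\sum_\nu\lambda_\nu P(\nu A)$ for all polynomials $P$ of degree at most $\bar s$.

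1. Run the pilot until it reaches $x=y_{i_0}$, and pause it.
2. In a main register of range $(C_\nabla+1)r$, measure at $x$ with weight $\lambda_0$, width $b$ and length $(1-\eta)N/B$.
3. Finish the pilot, keeping $x$ and the main register.
4. For $\nu=1,\dots,\bar s$, measure into the main register at $x+\nu A(\tilde\theta-x)$, with weight $\lambda_\nu$, width $1$ and length $\eta^2N$.
5. Read $\hat g$ from the main register and output the Newton step.

**Real-time MSSG.** Run the whole pilot and create a main register of range $(C_\nabla+1)r/\eta$. In round $i=1,2,\dots$, measure into it at $\tilde\theta$ with weight $1$, width $b$ and length $\eta N/B$. Take the Newton step with $\hat g$ equal to the reading divided by $i$. The current estimate is the result of the last completed round.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $k=\min(d,bj)$. Put $V=\Lambda$ if $b=B$, and $V=(B/b)\sigma^2/\mu^2$ otherwise. There are $\eta,K,C$, depending only on $\epsilon$, $B$ and the model constants, such that the following holds for every problem in $\mathcal P$ when $N\ge2$ and $T\ge C\log N$.*

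*(i) Terminal MSSG satisfies*
$$S\le C^d\max\big\{N^{d/(2s)}T^{k/2},\ N^{d/2}T^{j/2}\big\},\qquad N\,\mathbb E\|\hat\theta_T-\theta^*\|^2\le V+\epsilon.$$

*(ii) Real-time MSSG satisfies*
$$S\le C^dN^{d/2}T^{k/2},\qquad N_t\,\mathbb E\|\hat\theta_t-\theta^*\|^2\le V+\epsilon\quad\text{whenever }N_t\ge\epsilon N.$$

Reading is a closest-vector computation. With a cubic lattice in place of $\Gamma$, it costs $O(d)$ operations, at the price of $O(d\log d)$ additional bits.

## 4. Memory and Risk

We now combine the bounds, along streams with $T\to\infty$ and $T/\log N\to\infty$. Let $S^*_\epsilon$ be the least number of states with which $N\mathbb E\|\hat\theta_T-\theta^*\|^2\le\Lambda+\epsilon$ can be guaranteed on $\mathcal P$. Define $S^{\rm rt}_\epsilon$ in the same way, requiring $N_t\mathbb E\|\hat\theta_t-\theta^*\|^2\le\Lambda+\epsilon$ whenever $N_t\ge\epsilon N$.

**Corollary 1** (Memory cost of the Cramér-Rao bound)**.** *Fix $d$ and a sufficiently small $\epsilon$. Up to factors independent of the stream, $S^{\rm rt}_\epsilon\asymp(NT)^{d/2}$ and*
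$$\max\{N^{d/(2s)}T^{d/2},N^{d/2}\}\lesssim S^*_\epsilon\lesssim\max\{N^{d/(2s)}T^{d/2},N^{d/2}T^{1/2}\}.$$
*In particular, if $n_t=1$ and $d\ge s$, then $S^*_\epsilon\asymp N^{\frac d2(1+\frac1s)}$.*

For $s=2$ this gives the table in the introduction. While the first term dominates, quadrupling the batch size saves one bit per parameter, up to the bounded additive term. For $s=2$, $n_t=\lceil C_\rho t^\rho\rceil$ and $\tilde\rho=\max(\rho,0)$, we obtain
$$\log_2S^*_\epsilon=\frac{3+\tilde\rho}{4(1+\tilde\rho)}\,d\log_2N+O(1)\qquad\text{if }d(1-\tilde\rho)\ge2.$$
The streaming rate, which does not affect the leading term of the ASSG error, thus determines the memory needed to attain that term.

To describe smaller memories, let
$$\mathcal R(S)=\inf\,\sup_{\mathcal P}N\,\mathbb E\|\hat\theta_T-\theta^*\|^2,$$
where the infimum runs over algorithms with $S$ states.

**Corollary 2** (Fixed dimension)**.** *Fix integers $1\le k\le d$. Suppose that $S\gg N^{d/2}T^{1/2}$ and*
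$$N^{d/(2s)}T^{k/2}\ll S\ll N^{d/(2s)}T^{(k+1)/2},$$
*where the upper restriction is dropped if $k=d$. Then $\mathcal R(S)\to(d/k)\,\sigma^2/\mu^2$.*

For example, take $d=10$, $s=2$, $n_t=1$ and $S=N^\alpha$. The efficiency is $6/10$ for all $\alpha\in(5.5,6)$ and $7/10$ for all $\alpha\in(6,6.5)$. It continues in steps and equals one for $\alpha>7.5$.

**Corollary 3** (High dimension)**.** *Let $d\to\infty$ and $N\to\infty$ at any relative speed, with $\log T/\log N\to\vartheta\in(0,1]$ and $\log S/(d\log N)\to\beta$. If $\beta<1/2$, then $\mathcal R(S)\to\infty$. If $\beta>1/2$, then*
$$\mathcal R(S)\to\frac{\sigma^2}{\mu^2}\max\Big\{1,\ \frac{\vartheta}{2\beta-1/s}\Big\}.$$

## 5. Conclusion

The memory needed for efficient stochastic approximation is governed by the smoothness of the objective, the number of batches, and whether an estimate is required at all times.

The bounds on $\log_2S^*_\epsilon$ can differ by up to $\frac12\log_2T+O(1)$ bits when $d<s$ or when batches are very large. In particular, we do not determine the terminal exponent for $d=1$ and $n_t=1$. The real-time bounds have no such gap. Our algorithm uses a clock and a known horizon, and we have not optimized its dependence on $\epsilon$ or on the condition number. The lower bounds use that each batch is evaluated at a single point, as in ASSG.

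## 6. Proofs

### 6.1. Proofs for Section 2

*Proof of Lemma 1.* Assume $\mathcal I>0$ and put $f=\mathbb E[\mathcal S_{\mathcal V}\mid M_T]/\sqrt{\mathcal I}$, with value zero on states of probability zero. Then
$$\mathbb Ef=0,\qquad\mathbb E\|f\|^2=1,\qquad\sqrt{\mathcal I}=\mathbb E\langle f,\mathcal S_{\mathcal V}\rangle.$$
Let $f_t(m)$ be the mean of $f$ for the chain started at $(t,m)$. The process $f_t=f_t(M_t)$ is a martingale for $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$.

*Part (a).* For a node $v=(t,m)$ with $t<T$, put $\pi_v=\mathbb P(M_t=m)$ and $n_v=n_{t+1}$, and let $D_v$ be the corresponding matrix. With $Z$ standard Gaussian, put
$$\Delta_v=f_{t+1}(\Phi_{t+1}(m,Z))-f_t(m),\qquad e_v=\mathbb E\|\Delta_v\|^2.$$
Summing over all such nodes gives $\sum\pi_v=T$, $\sum\pi_vn_v=N$ and $\sum\pi_ve_v=1$. In particular, $\sum\pi_v\sqrt{n_ve_v}\le\sqrt N$.

Choose $z_0=z_0(d,\delta)$ such that $\tilde Z=Z\mathbb 1_{\{\|Z\|\le z_0\}}$ satisfies $\|Z-\tilde Z\|_{L^2}\le\delta$. Let $A_v=\mathbb E[\Delta_v\tilde Z^\top]$. Since $\mathbb E\tilde Z\tilde Z^\top\preceq I$, we have $\|A_v\|_F^2\le e_v$. With $\|\cdot\|_*$ the nuclear norm,
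$$\sqrt{\mathcal I}=\sum_{v\in\mathcal V}\pi_v\sqrt{n_v}\,\mathbb E\langle\Delta_v,D_vZ\rangle\le\delta\sqrt N+\sum_{v\in\mathcal V}\pi_v\sqrt{n_v}\,\|A_v\|_*.\tag{5}$$

Let $\mathcal G\subset\mathcal V$ consist of the nodes at which the $(k+1)$-th largest singular value of $A_v$ is at least $\delta/(d\sqrt T)$. Outside $\mathcal G$ we have $\|A_v\|_*\le\sqrt{ke_v}+\delta/\sqrt T$. These nodes contribute at most $(\sqrt k+\delta)\sqrt N$ to the last sum in (5).

For $v\in\mathcal G$, let $\Pi_v$ project onto the first $k+1$ left singular vectors of $A_v$. For every $p\in\mathbb R^d$,
$$z_0\,\mathbb E|\langle p,\Delta_v\rangle|\ge\|A_v^\top p\|\ge\frac{\delta}{d\sqrt T}\|\Pi_vp\|.$$
By Proposition A.1, $\nu=\sum_{v\in\mathcal G}\pi_v$ satisfies
$$\nu^{k+2}\le C_d\,c_0\,(dz_0/\delta)^{k+1}T^{k+2}.$$
For small $c_0$, this gives $\nu\le\delta^2T/(dC_n)$. Since $\|A_v\|_*\le\sqrt{de_v}$, the nodes of $\mathcal G$ contribute at most $\sqrt{d\bar n\nu}\le\delta\sqrt N$. This proves (a).

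*Part (b).* Put $N'_t=\sum_{i\le t}\chi_in_i$. For an integer $x\ge1$, let $T_x$ be the first time $t$ with $N'_t\ge x$ and $(t,M_t)\in\mathcal V$, and let $T_x=T$ if there is none. The node $V_x=(T_x,M_{T_x})$ takes at most $Q$ values and determines $f_{T_x}$.

Let $\zeta_{x,t}=\mathbb E[Z_t\mid V_x,\mathcal F_{t-1}]$. A law with mean $\zeta$ has Kullback-Leibler divergence at least $\|\zeta\|^2/2$ from the standard Gaussian. The chain rule for mutual information therefore gives
$$\sum_t\mathbb E\|\zeta_{x,t}\|^2\le2\sum_tI(V_x;Z_t\mid Z_1,\dots,Z_{t-1})\le2\log Q.\tag{6}$$

Fix an integer $\ell\ge1$ and put $x_t=N'_{t-1}+\ell$. This variable is $\mathcal F_{t-1}$-measurable, and $T_{x_t}\ge t$. Optional stopping and conditioning, applied on each event $\{x_t=x\}$, give
$$\sqrt{\mathcal I}=\sum_t\mathbb E\big\langle f_{T_{x_t}}-f_{t-1},\ \chi_t\sqrt{n_t}D_t\zeta_{x_t,t}\big\rangle.\tag{7}$$
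By orthogonality of martingale increments,
$$\sum_t\mathbb E\big[\chi_tn_t\|f_{T_{x_t}}-f_{t-1}\|^2\big]=\mathbb E\sum_i\|f_i-f_{i-1}\|^2\sum_t\chi_tn_t\mathbb 1_{\{t\le i\le T_{x_t}\}}.$$
Let $t_1\le t_2$ be the first and last indices contributing to the inner sum. The node at time $t_2-1$ is in $\mathcal V$, and $t_2-1<T_{x_{t_1}}$. Hence $N'_{t_2-1}<N'_{t_1-1}+\ell$, and the inner sum is at most $\ell-1+\bar n$. Cauchy-Schwarz in (7) yields
$$\frac{\mathcal I}{\ell-1+\bar n}\le\sum_t\mathbb E\|\zeta_{N'_{t-1}+\ell,\,t}\|^2.$$

Sum over $\ell\le\lceil\epsilon N\rceil$. The left side is at least $\mathcal I\log(1+\epsilon N/\bar n)$. For each $t$, the indices $N'_{t-1}+\ell$ are distinct and at most $(1+\epsilon)N$. By (6), the right side is at most $2(1+\epsilon)N\log Q$. Since $N/\bar n\ge T/C_n$, (b) follows. □

*Proof of Theorems 1 and 2.* We call the two choices of $W$ the terminal case and the real-time case. Until the last step, constants depend only on $\epsilon$, the model constants, $\varkappa=(\|\Sigma\|\|\Sigma^{-1}\|)^{1/2}$, and the distance from the spectrum of $H$ to $\{\mu,C_\nabla\}$. As $N\ge T\ge1/c$, both $N$ and $T$ may be assumed large.

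**The prior.** Use an orthonormal eigenbasis of $\Sigma^{1/2}H^{-2}\Sigma^{1/2}$, whose eigenvalues are the $v_i$. Let $u$ have independent coordinates with density $u_0^{-1}\cos^2(\pi x/(2u_0))$ on $[-u_0,u_0]$, where $u_0=\pi/\sqrt{\epsilon N}$. This density has Fisher information $\epsilon N$. Since $d\|\Sigma\|\le\varkappa^2\sigma^2$,
$$\|\Sigma\|^{1/2}\|u\|\le b_N:=\pi\varkappa\sigma/\sqrt{\epsilon N}.$$

**The objectives.** Fix a smooth $\psi:[0,\infty)\to[0,\infty)$ with $|\psi'|\le1$, $\psi(x)=x$ on $[0,1]$, and $\psi=0$ on $[3,\infty)$. Put $\varphi(x)=\psi(x)/x$ and $F_u(z)=\langle u,z\rangle\varphi(\|z\|)$. Then $\nabla F_u(z)=D(z)u$, where
$$D(z)=\varphi(\|z\|)I+\varphi'(\|z\|)zz^\top/\|z\|.$$
This symmetric matrix has eigenvalues $\varphi(\|z\|)$ and $\psi'(\|z\|)$, so $\|D(z)\|\le1$.

In the terminal case, put $h=C_1N^{-1/(2s)}$ and $\varrho=3\varkappa h$. For a center $\theta^\circ$ with $\|\theta^\circ\|\le R/2$, define
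$$L(\theta)=\tfrac12\langle\theta-\theta^\circ,H(\theta-\theta^\circ)\rangle-\|\Sigma\|^{1/2}hF_u(z),\qquad z=\frac{\Sigma^{1/2}(\theta-\theta^\circ)}{\|\Sigma\|^{1/2}h}.$$
Its gradient is
$$\nabla L(\theta)=H(\theta-\theta^\circ)-\Sigma^{1/2}D(z)u.\tag{8}$$
We have $D=I$ within distance $h$ of $\theta^\circ$, and $D=0$ beyond distance $\varrho$.

The $i$-th derivative of the perturbation has norm at most $C(i)b_Nh^{1-i}$. Here $C(i)$ does not depend on $d$, because $\varphi(\|z\|)$ is a fixed smooth, compactly supported function of $\|z\|^2$. Interpolating between $i=\bar s+1$ and $i=\bar s+2$ bounds the constant in (2) by $Cb_Nh^{-s}$. This is at most $C_\delta$ for large $C_1$. The second derivative of the perturbation tends to zero with $N$, and so does the third if $s>2$. Thus $L$ has the required curvature and smoothness.

In the real-time case, take the quadratic objective given by (8) with $D\equiv I$, and put $\varrho=\max\{2b_N/\mu,\ 2/\sqrt{\epsilon^3N}\}$.

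In both cases, for large $N$,
$$\theta^*=\theta^\circ+H^{-1}\Sigma^{1/2}u,\qquad\|\theta^*-\theta^\circ\|\le\varrho/2\le R/2,\qquad\nabla^2L(\theta^*)=H.$$
With $l(\theta)=L(\theta)+\langle\xi,\theta\rangle$ and $\xi\sim\mathcal N(0,\Sigma)$, the problem belongs to $\mathcal P$. The algorithm observes
$$\nabla l_t(\theta_{t-1})=H(\theta_{t-1}-\theta^\circ)-\Sigma^{1/2}\big(D_tu+Z_t/\sqrt{n_t}\big),\tag{9}$$
where $D_t$ is the value of $D$ at the query. Given the seed, $\theta^\circ$ and $u$, this is the setting of Lemma 1.

**Few nodes belong to a typical center.** Draw $\theta^\circ$, independently of $u$, uniformly from a maximal subset of the ball of radius $R/2$ with mutual distances greater than $2\varrho$. This set has at least $(R/(4\varrho))^d$ points.

Assign a position to each node. It is the query if we are in the terminal case and $t<T$, and the estimate otherwise. Call a node *marked* if its position is within $\varrho$ of $\theta^\circ$. Given the seed, each node is marked for at most one center. By Markov's inequality, with probability at least $1-\epsilon$ the number $Q_0$ of marked nodes satisfies
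$$Q_0\le\frac{2TS}{\epsilon}\Big(\frac{4\varrho}R\Big)^d\le C^d\,TW.\tag{10}$$

Let $\mathcal V$ be the set of marked nodes with $t<T$. Merge all unmarked final states into one state with estimate $\theta^\circ$. This does not increase the error, and $M_T$ now takes at most $Q_0+1-|\mathcal V|$ values.

**The Fisher information.** By (9), the score of the observations with respect to $u$ is $\mathcal S=\sum_t\sqrt{n_t}D_tZ_t$. The score of $M_T$ is $\mathbb E[\mathcal S\mid M_T]$, computed with the seed, $\theta^\circ$ and $u$ fixed. Let $J$ be its second-moment matrix, averaged over these three variables. Then $J\preceq NI$.

Apply the van Trees inequality (Gill and Levit, 1995) to each coordinate of $\hat u=\Sigma^{-1/2}H(\hat\theta_T-\theta^\circ)$. It bounds the Bayes error below by the reciprocal of the mean Fisher information plus the prior information. Hence
$$N\,\mathbb E\|\hat\theta_T-\theta^*\|^2\ge\sum_i\frac{Nv_i}{J_{ii}+\epsilon N}=\frac1{1+\epsilon}\sum_i\frac{v_i}{p_i},\qquad p_i=\frac{J_{ii}/N+\epsilon}{1+\epsilon}\le1.\tag{11}$$
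This proves the last assertion of Theorem 1.

In the terminal case, $\mathcal S=\mathcal S_{\mathcal V}$. In the real-time case, Markov's inequality gives $\mathbb P(\chi_t=0)\le4/(\epsilon^2N\varrho^2)\le\epsilon$ when $N_{t-1}\ge\epsilon N$. The earlier batches contain at most $\epsilon N+\bar n\le2\epsilon N$ observations. In both cases, therefore,
$$\mathbb E\|\mathcal S-\mathcal S_{\mathcal V}\|^2\le3\epsilon dN.\tag{12}$$

**Final bound.** We claim that, for small $c$, (10) implies $\mathcal I\le(\sqrt k+\sqrt{\epsilon d})^2N$ for every $u$. For Theorem 1, this is Lemma 1(a) with $3\delta=\sqrt{\epsilon d}$.

For Theorem 2, choose $\Sigma=(\sigma^2/d)I$ and $H=\mu'I$, where $\mu<\mu'<C_\nabla$ and $\mu^2/\mu'^2\ge1-\epsilon$. All the constants above are then independent of $d$. For small $c$, (10) gives $Q_0\le\frac12(\epsilon T/C_n)^{k/2}$. Since $Q_0$ is an integer, $Q_0+1\le(1+\epsilon T/C_n)^{k/2}$. Lemma 1(b) gives $\mathcal I\le(1+\epsilon)kN$, which proves the claim.

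When (10) fails, we use $\mathcal I\le dN$. With (12) and Minkowski's inequality,
$$(\operatorname{Tr}J/N)^{1/2}\le\sqrt k+2\sqrt{\epsilon d}+\sqrt{3\epsilon d}\le\sqrt k+4\sqrt{\epsilon d}.$$
Hence $\sum_ip_i\le k+25d\sqrt\epsilon$, and (11) proves Theorem 1. For the isotropic choice, Cauchy-Schwarz gives $\Lambda_x\ge(d/x)\sigma^2/\mu'^2$, which proves Theorem 2. □

### 6.2. Proofs for Section 3

*Proof of Theorem 3.* Here $C$ depends on $\eta$, $B$ and the model constants, and $C_K$ may also depend on $K$. Neither depends on $d$. We choose $\eta$ first and $K$ second, and then require $T\ge C_K\log N$. This makes $N$ as large as needed. In particular, $1\le i_0<I$ for the pilot, and $h=r_{i_0}$ satisfies
$$(Ah)^s\le a,\qquad h\ge N^{-1/(2s)}/C_K.$$

Stage $i$ of any descent moves by at most $Cr_i$, whatever the data. Consequently,
$$\|\tilde\theta-x\|\le Ch,\qquad\|z-\tilde\theta\|\le CAr,\qquad\|\hat\theta-\tilde\theta\|\le Cr\tag{13}$$
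always hold, and all queries lie within distance $C$ of $\theta^*$.

**Number of observations.** The schedule is deterministic. A descent has at most $C_K\log N$ stages, so it uses at most
$$B\big(2\eta^2N+C_K\bar n\log N\big)\le3B\eta^2N$$
observations. Terminal MSSG uses at most $(1-\eta)N+(7+2\bar s)B\eta^2N$, which is at most $N$ for small $\eta$. A round of real-time MSSG uses between $\eta N$ and $(1+4B\eta)\eta N$.

**Measurement errors.** For independent centered vectors, expanding the fourth power gives
$$\mathbb E\Big\|\sum X_i\Big\|^4\le3\Big(\sum\|X_i\|_{L^4}^2\Big)^2.$$
Condition on the past at the start of a measurement. There are at most $T$ fine rounding errors, which are independent, centered and of norm at most $a/w$. There are $B$ coarse rounding errors, each of norm at most $a$. Each observation enters $\bar g$ through a diagonal matrix whose norm is at most the reciprocal of the size of its block. Hence
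$$\|e\|_{L^4}\le Ca,\qquad\|\bar g-\nabla L(y)\|_{L^4}\le C/\sqrt m.\tag{14}$$

Write $\nabla l(y)-\nabla L(y)$ as $\nabla l(\theta^*)$ plus a centered term of $L^2$ norm at most $C_l\|y-\theta^*\|$. At width $b$, each coordinate is averaged over at least $bm$ observations. If $b=B$, all coordinates use the same observations. Thus, at width $b$,
$$\|H^{-1}(\bar g-\nabla L(y))\|_{L^2}\le\sqrt{V/(Bm)}+C\|y-\theta^*\|/\sqrt m.\tag{15}$$

**Descents.** Say that stage $i$ *succeeds* if $\|\bar g+e-\nabla L(y_i)\|\le\mu r_i/4$. By (14), its conditional probability of failure is at most
$$Ci^4/(N^2r_i^4)=Ci^4q^{4i}K^{-4}.\tag{16}$$

Let $y^\star$ solve $\nabla L(y^\star)+v=0$. Suppose that $\|y_i-y^\star\|\le r_i$ and that the stage succeeds. Then $\|\bar g+e+v\|\le2C_\nabla r_i$, so the reading is exact. By (1), an exact gradient step contracts by $1-\mu/C_\nabla$. Adding the measurement and rounding errors gives
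$$\|y_{i-1}-y^\star\|\le\Big(1-\frac\mu{C_\nabla}+\frac\mu{4C_\nabla}+\frac\mu{4C_\nabla}\Big)r_i=r_{i-1}.$$

For the pilot, put $\Xi=r_i$ if $i$ is the first stage to fail, and $\Xi=0$ if none fails. The movement from that stage onward is at most $C\Xi$. With (16), we obtain for all $i$
$$\|y_i-\theta^*\|\le r_i+C\Xi,\qquad\mathbb E\Xi^2\le Cr^2K^{-4}\sum_{i\ge1}i^4q^{2i}\le Ca^2.\tag{17}$$

**The Newton step.** Write the unreduced content of the main register, divided by the round number in the real-time version, as $\nabla L(\tilde\theta)+\xi$. We check below that $\|\xi\|_{L^4}\le C/\sqrt N$.

Let $\Omega$ be the event that $\|\xi\|\le r$ and that all stages of the pilot and of this Newton step succeed. Then $\mathbb P(\Omega^c)\le CK^{-4}$. On $\Omega$ we have $\|\tilde\theta-\theta^*\|\le r$, so the main register is read exactly and $\hat g=\nabla L(\tilde\theta)+\xi$. For $v=(A-1)\hat g$, strong convexity gives
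$$\|\tilde\theta-y^\star\|\le\|\nabla L(\tilde\theta)+v\|/\mu\le A(C_\nabla+1)r/\mu.$$
The descent therefore ends with $\|\nabla L(z)+v\|\le C_\nabla r$.

Put $E(y)=\nabla L(y)-H(y-\theta^*)$. Since $A\hat\theta=z+(A-1)\tilde\theta$,
$$\nabla L(z)+v=AH(\hat\theta-\theta^*)+(A-1)\xi+E(z)+(A-1)E(\tilde\theta).$$
Divide by $A$, and use (3), (13) and $r/A=a$. On $\Omega$, for large $N$,
$$\|H(\hat\theta-\theta^*)+\xi\|\le Ca+C(Ar)^{\min(s,2)}\le Ca.$$
Off $\Omega$, (13) and (17) give $\|\hat\theta-\theta^*\|\le Cr+C\Xi$. As $r\,\mathbb P(\Omega^c)^{1/2}\le Ca$, we conclude that
$$\|\hat\theta-\theta^*\|_{L^2}\le\|H^{-1}\xi\|_{L^2}+Ca.\tag{18}$$

**Risk of terminal MSSG.** The weights
$$\lambda_\nu=\prod_{\nu'\ne\nu}\frac{1/A-\nu'}{\nu-\nu'}$$
satisfy $0\le\lambda_0\le1$ and $|\lambda_\nu|\le C/A$ for $\nu\ge1$. By (2) and (13), the map $\lambda\mapsto\nabla L(x+\lambda(\tilde\theta-x))$ is within $C(Ah)^s\le Ca$ of its Taylor polynomial of degree $\bar s$ on $[0,\bar sA]$. Hence
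$$\Big\|\sum_\nu\lambda_\nu\nabla L\big(x+\nu A(\tilde\theta-x)\big)-\nabla L(\tilde\theta)\Big\|\le Ca.$$
Let $\bar g_0$ be the mean gradient of step 2. By (14),
$$\xi=\lambda_0(\bar g_0-\nabla L(x))+\xi',\qquad\|\xi'\|_{L^4}\le Ca+\frac C{A\sqrt N}\le Ca.$$
In particular, $\|\xi\|_{L^4}\le C/\sqrt N$. By (17), $\|x-\theta^*\|_{L^2}\le1/K$ for large $N$. Now (15) and (18) give
$$\sqrt N\,\|\hat\theta_T-\theta^*\|_{L^2}\le\sqrt{V/(1-\eta)}+C/K.$$
Since $V\le B\sigma^2/\mu^2$, taking $\eta$ small and then $K$ large proves the risk bound in (i).

**Risk of real-time MSSG.** After $i\le1/\eta$ rounds, $\xi$ is the average of $i$ measurement errors, so $\|\xi\|_{L^4}\le C/\sqrt N$. Their sampling parts are martingale differences. By (14), (15), (17) and (18),
$$\|\hat\theta-\theta^*\|_{L^2}\le\sqrt{V/(i\eta N)}+Ca.$$
If $i$ rounds are complete at time $t$, then $N_t\le(i+2)(1+4B\eta)\eta N$. For $N_t\ge\epsilon N$, this gives $i\eta N\ge(1-4B\eta-2\eta/\epsilon)N_t$. Taking $\eta$ small and then $K$ large proves the risk bound in (ii).

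**Number of states.** By Proposition A.2, a register of range $\ell$ with $k'$ open coordinates takes at most $(C\ell/a)^dw^{k'}$ values. The schedule is read from the clock. Counting grid points with the same proposition gives the following bounds.

- In stage $i$ of the pilot, the iterate and its register take at most $(C/r_i)^d(Cr_i/a)^dw^j\le C_K^dN^{d/2}w^j$ values.
- In step 2, only $x$ and the main register are stored. They take at most $(C/h)^d(Cr/a)^dw^k\le C_K^dN^{d/(2s)}w^k$ values.
- In step 3, the pair $(x,y_i)$ takes at most $(C/h)^d(Ch/r_i)^d$ values, and the closed main register adds a factor $C_K^d$. With the stage register, the total is at most $C_K^dN^{d/2}w^j$. The same bound holds in step 4.
- In a Newton step, $\tilde\theta$ takes at most $(C/r)^d$ values. Given $\tilde\theta$, the iterate, any stored estimate and the closed main register take at most $C_K^d$ values. The stage register takes at most $C_K^dw^j$.
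- During a real-time measurement, $\tilde\theta$, the stored estimate and the main register take at most $C_K^dN^{d/2}w^k$ values.

Since $w\le2\sqrt T$ and $j\le k\le d$, both memory bounds follow. □

### 6.3. Proofs for Section 4

*Proof of Corollary 1.* The upper bounds are Theorem 3 with $b=B=d$. For the lower bounds, fix $H,\Sigma$ as in Theorem 1. Since $\Lambda_{d-1/2}>\Lambda$, small $\epsilon$ gives
$$\Lambda_{d-1+25d\sqrt\epsilon}>(1+\epsilon)(\Lambda+\epsilon),\qquad\sigma^2/\mu^2+\epsilon\le1/\epsilon.$$
The second inequality makes every algorithm in the definition of $S^{\rm rt}_\epsilon$ an $\epsilon$-real-time algorithm. Apply Theorem 1 with $k=d-1$, together with (4). □

*Proof of Corollary 2.* The upper bound is Theorem 3(i) with $B=d$ and $b=k$. For the lower bound, apply Theorem 1 with $H=\mu'I$ and $\Sigma=(\sigma^2/d)I$, using its last assertion if $k=d$. Then let $\epsilon\to0$ and $\mu'\downarrow\mu$. □

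*Proof of Corollary 3.* The case $\beta<1/2$ follows from (4). For $\beta>1/2$, put $x=\min\{1,(2\beta-1/s)/\vartheta\}>0$.

Choose fixed $b,B$ with $b/B<x$ arbitrarily close to $x$, and with $1/2+\vartheta/(2B)<\beta$. Since $j/d\to1/B$, the memory bound of Theorem 3(i) is eventually below $S$. Thus $\limsup\mathcal R(S)\le\sigma^2/(x\mu^2)$.

If $x<1$, Theorem 2 eventually applies with $k=x'd$ for any $x'\in(x,1)$. Letting $\epsilon\to0$ and $x'\downarrow x$ gives the matching lower bound. If $x=1$, use (11) with the isotropic choice of $H$ and $\Sigma$, which holds uniformly in $d$. □

## A. Technical Proofs

The first result limits the time that a martingale can spend in a small set of nodes from which it spreads in several directions. We use the notation $f$, $f_t(m)$, $\pi_v$ and $\Delta_v$ from the proof of Lemma 1.

**Proposition A.1.** *Suppose that $\mathbb Ef=0$ and $\mathbb E\|f\|\le1$. Let $\mathcal G$ be a set of nodes with $t<T$, and let $\gamma>0$. Suppose that each $v\in\mathcal G$ has an orthogonal projection $\Pi_v$ of rank $k$ such that $\mathbb E|\langle p,\Delta_v\rangle|\ge\gamma\|\Pi_vp\|$ for all $p$. Then, with $C_d$ depending only on $d$,*
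$$\Big(\sum_{v\in\mathcal G}\pi_v\Big)^{k+1}\le C_d\,|\mathcal G|\,\gamma^{-k}.$$

*Proof of Proposition A.1.* Put $\lambda=\frac12\sum_{v\in\mathcal G}\pi_v$, and assume $\lambda>0$. For the chain started at $(t,m)$, let $U_t(m)$ be the mean of
$$\sum_{i=t}^{T-1}\mathbb 1_{\{(i,M_i)\in\mathcal G\}}-\lambda\|f\|.$$
Then $U_0(M_0)\ge\lambda$. For $\|p\|\le\lambda$ and $0<y\le\lambda$, put
$$X_t(m)=y+\langle p,f_t(m)\rangle-U_t(m).$$
We have $X_0(M_0)\le0$, while $X_T(m)>0$ for all $m$. Hence there is a node $v=(t,m)$ with $X_t(m)\le0$ and $X_{t+1}>0$ everywhere. Let $\mathcal K_v$ be the set of pairs $(p,y)$ for which $v$ has this property. These sets cover the cylinder $\{\|p\|\le\lambda\}\times(0,\lambda]$.

Take $(p,y)\in\mathcal K_v$ and start the chain at $v$. The variable $X'=X_{t+1}(M_{t+1})$ is positive, and its mean is $X_t(m)+\mathbb 1_{\{v\in\mathcal G\}}$. It follows that
$$v\in\mathcal G,\qquad-1<X_t(m)\le0,\qquad0<\mathbb EX'\le1.$$
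For fixed $p$, the coordinate $y$ is thus confined to an interval of length one.

Let $(\tilde p,\tilde y)$ be another point of $\mathcal K_v$, with corresponding variable $\tilde X'$. Then
$$\langle p-\tilde p,\Delta_v\rangle=(X'-\tilde X')-\mathbb E[X'-\tilde X'].$$
The right side has $L^1$ norm at most $3$, so $\|\Pi_v(p-\tilde p)\|\le3/\gamma$. Therefore $\mathcal K_v$ has volume at most $(6/\gamma)^k(2\lambda)^{d-k}$. With $\omega_d$ the volume of the unit ball, the covering gives
$$\omega_d\lambda^{d+1}\le|\mathcal G|(6/\gamma)^k(2\lambda)^{d-k},$$
which is the claim. □

**Proposition A.2.** *(i) A ball of radius $\varrho\ge x$ contains at most $(7\varrho/x)^d$ points of $G(x)$.*

*(ii) There is a lattice $\Gamma\subset\mathbb Z^d$ of index at most $28^d$ whose nonzero vectors have norm greater than $2\sqrt d$.*

*Proof of Proposition A.2.* The cubes of side $x/\sqrt d$ centered at the grid points have disjoint interiors and lie in a ball of radius $3\varrho/2$. Since $\omega_d\le(2\pi e/d)^{d/2}$, (i) follows.

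By (i), at most $14^d$ integer vectors have norm at most $2\sqrt d$. Choose a prime $P\in(14^d,2\cdot14^d]$. Each nonzero such vector is nonzero modulo $P$, so a uniformly random linear form modulo $P$ vanishes on it with probability $1/P$. By the union bound, some form vanishes on none of them. Take $\Gamma$ to be its kernel. □
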